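# Tight Bounds on the Cost of Price Commitment in Ad Auctions with Price Displaying

Claude

*Autonomous unpublished manuscript*

## Abstract

On price-comparison pages, the clicks an ad receives depend on its own price and on the lowest price displayed. Castiglioni et al. (2022) showed that advertisers can set these prices themselves at no loss of welfare in the best equilibrium of VCG, provided that they know each other's types. We ask how much is lost when each advertiser must commit to a price knowing only her own type.

We consider $n$ advertisers with independent, finitely supported types, $m$ slots, and advertiser-specific click functions. When each advertiser's attainable profit is single-peaked in the lowest displayed price, the worst-case loss under the best mechanism is a factor $\Theta(\min\{m,\log\log n\})$. With at most $d$ peaks it is
$$\Theta\Big(\min\Big\{m,\ \log\log n+\frac{\log d}{\log\log d}\Big\}\Big),$$
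where the lower bound assumes $n\ge\min\{m,\log_2 d\}^4$. This is also the Bayesian Price of Stability of VCG, whose Price of Anarchy is at least $m$ even with one peak. We give a prior-dependent variant of VCG that attains the bound in *every* Bayes–Nash equilibrium, even when overbidding is allowed. With public costs, the same factor governs revenue.

## 1 Introduction

A booking site that advertises a room on a comparison page fixes its price before it learns which competitors will appear, or at what prices. The choice matters to everyone on the page, since one cheap offer draws clicks away from the others. A publisher that could reprice all ads after collecting the bids would coordinate them. In this paper, we measure what is lost because it cannot.

We use the model of Castiglioni et al. (2022), in which an ad's click probability depends on its price and on the lowest displayed price. Their direct-revelation mechanism chooses the prices and maximizes social welfare. When advertisers choose the prices instead, VCG has a Price of Stability (PoS) of 1 and, without overbidding, a Price of Anarchy (PoA) of $m$. Both results assume complete information. In particular, the efficient equilibrium asks each advertiser to post a price that depends on everyone's private type.

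Li and Lei (2023) study Bayesian auctions with displayed prices, but for one slot and with no dependence on competitors' prices. Bergemann, Bonatti, and Wu (2023) study how ad auctions affect product prices. Dütting et al. (2026) bound the PoA of autobidding in sponsored shopping, without price externalities. Our measure of loss compares local with global information, as in the *Bayesian ignorance* of Alon et al. (2010), whose results mainly concern network cost sharing. To our knowledge, it has not been determined for price displaying.

We assume independent types with finite supports. Our one structural parameter is the number $d$ of peaks of an advertiser's best attainable profit, viewed as a function of the lowest displayed price. Log-concave click functions on a price interval have $d=1$, however much they differ across advertisers. Arbitrary click functions on a grid of $K$ prices have $d\le K$. Let
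$$\Gamma=\min\Big\{m,\ \log\log n+\frac{\log d}{\log\log d}\Big\},$$
where $n$ and $d$ are replaced by 16 inside the logarithms if they are smaller.

We first show that the best equilibrium of VCG is optimal among all mechanisms in which advertisers set prices. We then show that every such mechanism can lose a factor $\Omega(\Gamma)$ when $n\ge\min\{m,\log_2d\}^4$, even if advertisers cooperate. Thus the PoS of 1 does not survive private information.

Our main result is that a factor $O(\Gamma)$ can be guaranteed in every equilibrium. The mechanism keeps the bidding language of VCG, a price and a bid. It rounds the lowest price down to a *ladder* of prices chosen from the prior, and it applies a reserve. For $d=1$, this replaces a PoA of at least $m$ by $O(\log\log n)$. Independence is needed: with correlated types and $d=1$, the loss can be $\Omega(\min\{m,\log n/\log\log n\})$.

The proof rests on a dichotomy. Either a small set of prices captures most of what the advertisers can earn, or there are many prices with nearly disjoint clienteles, and these form a good ladder. In the first case, a chaining argument bounds the optimum. Removing bad equilibria by restricting a mechanism is in the spirit of Milgrom (2010), and the strictly truthful component we mix in follows Fiat et al. (2013). Standard probabilistic tools are credited where they are used.

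## 2 Formal Model

There are $n$ agents and $m\le n$ slots with prominences $1=\lambda_1\ge\dots\ge\lambda_m\ge0$. We set $\lambda_j=0$ for $j>m$. An allocation $f$ gives each agent a distinct slot or $\bot$, with $\lambda_\bot=0$. Prices lie in a compact set $P\subset\mathbb R_{\ge0}$, such as a grid or an interval.

Agent $i$ has a private type $\theta_i=(\alpha_i,c_i)\in[0,1]\times\mathbb R_{\geq 0}$, made of a conversion probability and a cost. Types are independent and have known distributions with finite supports.

The *quality* $q_i(p,r)\in[0,1]$ is defined for prices $p\ge r$ and is known to the publisher. It is non-increasing in $p$, non-decreasing in $r$, and upper semicontinuous. If $p_{\min}$ is the lowest displayed price, the value of agent $i$ is
$$\lambda_{f(i)}\,q_i(p_i,p_{\min})\,\alpha_i(p_i-c_i).$$
Utilities are quasi-linear. The social welfare $\mathrm{SW}$ is the sum of the values, and $\mathrm{OPT}=\mathbb E[\max_{f,\mathbf p}\mathrm{SW}]$.

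For $x\in\mathbb R^n_{\ge0}$, let $F(x)=\sum_j\lambda_jx_{(j)}$, where $x_{(1)}\ge x_{(2)}\ge\cdots$. The function $F$ is monotone and subadditive, and $F(x)\le\sum_i x_i$. Define the *profit curve* of agent $i$ by
$$W_i(r)=\max_{p\in P,\ p\ge r}q_i(p,r)\,\alpha_i(p-c_i)^+,\qquad W_i^*=\max_{r\in P}W_i(r).$$
Write $W(r)=(W_1(r),\dots,W_n(r))$. As in the algorithm of Castiglioni et al., we can optimize by enumerating the lowest price:
$$\mathrm{OPT}=\mathbb E\Big[\max_{r\in P}F(W(r))\Big].\tag{1}$$
For "$\le$", take $r=p_{\min}$. For "$\ge$", use the maximizing prices, display only ads with positive profit, and recall that $q_i$ is non-decreasing in $r$.

An instance has *at most $d$ peaks* if, for every agent and type, $P$ splits into at most $d$ *pieces* on which $W_i$ is quasi-concave. A piece is the intersection of $P$ with an interval. Quasi-concavity means that $W_i(s)\ge\min\{W_i(r),W_i(r')\}$ whenever $r\le s\le r'$.

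If $P$ is an interval and each $q_i$ is log-concave, then $d=1$. Indeed, the superlevel sets of $W_i$ are then projections of convex sets.

An *indirect mechanism* may depend on the prior and may publish a random signal that is independent of the types. The agents then simultaneously submit a price and an arbitrary message. The mechanism chooses a possibly random allocation and payments, and every displayed ad shows its submitted price.

A *price policy* $\sigma$ gives each agent a price $\sigma_i(\theta_i)$. The best *decentralized* welfare is
$$\mathrm{DEC}=\max_\sigma\ \mathbb E\Big[\max_f\mathrm{SW}\big(f,\sigma(\theta)\big)\Big].$$
The maximum exists by compactness and upper semicontinuity.

The PoS and the PoA are the ratios of $\mathrm{OPT}$ to the expected welfare of the best and of the worst Bayes–Nash equilibrium (BNE), respectively. Mixed equilibria are included.

## 3 Mechanisms

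### 3.1 The VCG Mechanism

In the mechanism $\mathcal M^{\rm VCG}_{\rm I}$ of Castiglioni et al., agent $i$ submits a price $p_i$ and a declared gain per click $b_i$. The mechanism maximizes the declared welfare at the submitted prices and charges VCG payments.

### 3.2 Ladder Mechanisms

We first show that the publisher can act as if the lowest price were smaller than it is.

**Lemma 1.** *Suppose that all ads allocated by $f$ have price at least $r$. By randomly withholding ads, the publisher can give each of them a click probability of exactly $\lambda_{f(i)}q_i(p_i,r)$.*

*Proof.* Scan the ads by non-decreasing price. At ad $i$, let $s$ be the price of the first ad kept so far, or $p_i$ if none has been kept. Keep ad $i$ with probability $q_i(p_i,r)/q_i(p_i,s)\le1$, where $0/0=0$. If it is kept, then $s$ is the final lowest displayed price. ∎

A *ladder mechanism* is specified by a finite nonempty set $R\subseteq P$ of *rungs* and a reserve $\rho\ge0$. Agent $i$ submits $(p_i,b_i)$ with $b_i\ge0$. Her *score* at rung $r$ is
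$$z_i(r)=\big(q_i(p_i,r)\,b_i-\rho\big)^+\quad\text{if }p_i\ge r,\qquad z_i(r)=0\quad\text{otherwise}.$$
Let $\Phi(z)=\max_{r\in R}F(z(r))$, and let $z_{-i}$ be $z$ with the scores of agent $i$ set to zero. The mechanism runs one of two branches, each with probability $1/2$.

1. **Main branch.** Choose a rung $r^*$ that attains $\Phi(z)$. Assign the slots to the agents with $z_i(r^*)>0$ in decreasing order of score, and apply Lemma 1 with $r^*$. Charge each assigned agent
$$\pi_i=\lambda_{f(i)}q_i(p_i,r^*)\,b_i-\big(\Phi(z)-\Phi(z_{-i})\big).$$
2. **Audit branch.** Draw a uniform agent $i$ and an exponential variable $\zeta$ of mean 1. If $\max_rz_i(r)>\zeta$, assign her alone to slot 1, apply Lemma 1 with the highest rung $r'\le p_i$, and charge her $\rho+\zeta$.

We also count as a ladder mechanism the *single-slot version*, which uses only slot 1 and so has $\Phi(z)=\max_{i,r}z_i(r)$.

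Call a type *local* if $W_i(r)>\rho$ for exactly one rung $r$. Define
$$Y_i(r)=(W_i(r)-\rho)^+\cdot\mathbf 1\big[W_i(s)\le\rho\text{ for all }s\in R\setminus\{r\}\big],$$
$$V(R,\rho)=\mathbb E\Big[\max_{r\in R}F(Y(r))\Big],\qquad \tau=\mathbb E\Big[\max_iW_i^*\Big].$$
Local types face no coordination problem, and $V(R,\rho)$ counts only their contribution.

**Theorem 1.** *Every ladder mechanism has a pure BNE and charges each agent between zero and her declared expected value. If no type uses a strictly dominated input, and in particular in every BNE, then:*

1. *the $m$-slot mechanism with parameters $(R,\rho)$ has expected welfare at least $V(R,\rho)/2$;*
2. *the single-slot version has expected welfare at least $\tau/2$, if $\rho=0$ and $R$ contains a maximizer of $W_i$ for every agent and type.*

*Proof.* The payment bounds follow from $0\le\Phi(z)-\Phi(z_{-i})\le\lambda_{f(i)}z_i(r^*)$ in the main branch, and from $\rho+\zeta<q_i(p_i,r')b_i$ in the audit.

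Fix a type and a price $p_i$. Let $g=\alpha_i(p_i-c_i)$, and let $\bar z_i$ be the scores produced by the truthful bid $g^+$. In the main branch, the agent's utility is
$$\lambda_{f(i)}\big(q_i(p_i,r^*)g-\rho\big)+\sum_{h\ne i}\lambda_{f(h)}z_h(r^*)-\Phi(z_{-i})\ \le\ \Phi(\bar z_i,z_{-i})-\Phi(z_{-i}),$$
where the first term is zero if she is unassigned. Equality holds for the truthful bid.

If $p_i<\min R$, then $z_i=\bar z_i=0$. Otherwise, put $t=q_i(p_i,r')g-\rho$, so that $t^+=\max_r\bar z_i(r)$. When she is audited, her utility is
$$\int_0^{\max_rz_i(r)}(t-y)e^{-y}\,dy.$$
This is maximized exactly when $\max_rz_i(r)=t^+$. The maximum is $\psi(t^+)$, where $\psi(x)=x-1+e^{-x}$ is strictly increasing on $\mathbb R_{\ge0}$.

The equality $\max_rz_i(r)=t^+$ forces $z_i=\bar z_i$, because either $b_i=g$ or both vectors vanish. Hence every input with $z_i\ne\bar z_i$ is strictly dominated by the truthful bid at the same price. The utility of a truthful bid is
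$$\tfrac12\big(\Phi(\bar z_i,z_{-i})-\Phi(z_{-i})\big)+\tfrac1{2n}\psi\big(\max_r\bar z_i(r)\big).\tag{2}$$

Every price gives $\bar z_i(s)\le(W_i(s)-\rho)^+$ at every rung $s$. If the type is local at $r$, then the price attaining $W_i(r)$ gives equality at all rungs at once. By (2), each of her undominated inputs therefore has $z_i(r)=W_i(r)-\rho$. Thus $z_i\ge Y_i$ for all types.

With undominated inputs, the main branch has welfare at least $\Phi(z)$ and the audit has non-negative welfare. This proves item 1.

In the single-slot version, (2) is a strictly increasing function of $\max_r\bar z_i(r)$. Under the assumptions of item 2, the largest attainable value of this quantity is $W_i^*$. This proves item 2.

Finally, consider
$$\mathbb E\Big[\tfrac12\Phi(\bar z)+\tfrac1{2n}\sum_i\psi\big(\max_r\bar z_i(r)\big)\Big]$$
as a function of the price policy. It is upper semicontinuous on a compact set, so it has a maximizer. By (2), this maximizer with truthful bids is a BNE. ∎

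## 4 Performance of the Indirect Mechanisms

Table 1 summarizes the worst-case ratios for social welfare.

| | One peak | At most $d$ peaks |
|---|---|---|
| $\mathrm{OPT}/\mathrm{DEC}$, which equals the PoS of $\mathcal M^{\rm VCG}_{\rm I}$ | $\Theta(\min\{m,\log\log n\})$ | $\Theta(\Gamma)$ |
| PoA of the best ladder mechanism | $\Theta(\min\{m,\log\log n\})$ | $\Theta(\Gamma)$ |
| PoA of $\mathcal M^{\rm VCG}_{\rm I}$ | $\ge m$ | $\ge m$ |

*Table 1: Bounds for independent types. The $\Omega(\Gamma)$ bounds assume $n\ge\min\{m,\log_2d\}^4$. The last row holds for $n>m$ and is Theorem 7 of Castiglioni et al., whose instance has one peak.*

### 4.1 Price of Stability for the Social Welfare

The first result adapts the complete-information argument of Castiglioni et al.

**Theorem 2.** *No strategy profile of any indirect mechanism has expected welfare above $\mathrm{DEC}$. The mechanism $\mathcal M^{\rm VCG}_{\rm I}$ has a pure BNE with truthful bids whose expected welfare is $\mathrm{DEC}$.*

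*Proof.* Conditionally on the public signal and on the agents' random bits, the submitted prices follow a price policy. This gives the first claim.

For the second, let the agents follow an optimal policy and bid $\alpha_i(p_i-c_i)$. Whatever agent $i$ submits, her utility is the true welfare minus a term that does not depend on her input. A profitable deviation by some type would therefore yield a policy of value above $\mathrm{DEC}$. ∎

Lower bounds on $\mathrm{OPT}/\mathrm{DEC}$ thus apply to every indirect mechanism.

**Theorem 3.** *Let $2\le k\le m$. In each of the following cases there is an instance with public costs and $\mathrm{OPT}/\mathrm{DEC}\ge k-3$:*

1. *independent types, one peak, and $n\ge k^{2^{k+2}}$;*
2. *independent types, at most $k^{4k}$ peaks, and $n\ge k^4$;*
3. *correlated types, one peak, and $n\ge2k^{2k}$.*

The proof is in the appendix. Item 1 gives $\Omega(\min\{m,\log\log n\})$. Item 2 gives $\Omega(\min\{m,\log d/\log\log d\})$ when $n\ge\min\{m,\log_2d\}^4$. The larger of these two bounds is $\Omega(\Gamma)$.

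### 4.2 Price of Anarchy for the Social Welfare

We now prove our main result.

**Theorem 4.** *For every instance with independent, finitely supported types and at most $d$ peaks, some ladder mechanism has PoA $O(\Gamma)$. The hidden constant is absolute.*

Together with Theorems 2 and 3, this gives the first two rows of Table 1.

Let
$$A=\max\Big\{\tau,\ \sup_{R,\rho}V(R,\rho)\Big\}.$$
By Theorem 1, it suffices to show that $\mathrm{OPT}=O(\Gamma)\,A$. Since $\mathrm{OPT}\le m\tau$, we may assume $A>0$, and only the logarithmic bound remains. We rescale values so that $A=1$. The one-rung ladder with $\rho=0$ then gives
$$\mathbb E[F(W(r))]\le1\qquad\text{for all }r\in P.\tag{3}$$

Let $\Lambda(t)=\sum_{k=1}^m(\lambda_k-\lambda_{k+1})\min\{t,k\}$. This function is concave and non-decreasing, with $\Lambda(1)=1$ and $\Lambda(t)\le t$. Moreover,
$$F(x)=\int_0^\infty\Lambda\big(|\{i:x_i>y\}|\big)\,dy.$$

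We use three probabilistic lemmas, all proved in the appendix. Minima of vectors are taken coordinatewise.

**Lemma 2.** *Let $r\in P$, $\varepsilon>0$, $L\ge1$, and $\beta=\varepsilon\Lambda(L)$.*

1. *If $\beta>2$, then $\sum_i\Pr[W_i(r)>\varepsilon]<L$.*
2. *For $x\ge2$, we have $\Pr[F(\min\{W(r),\varepsilon\})\ge2+\beta+x]\le(2e/x)^{xL/\beta}$.*

**Lemma 3.** *If $U_1,\dots,U_n\in[0,2]$ are independent, then $\Pr[F(U)>21k]\le\Pr[F(U)>19]^k$ for every integer $k\ge0$.*

**Lemma 4.** *For every ladder and reserve, $\Pr[\max_{r\in R}F(Y(r))\le2]\le\prod_{r\in R}\Pr[F(Y(r))\le2]$.*

**Residual profits.** There are finitely many type profiles. Let $P_0\subseteq P$ be a finite set that contains a maximizer in (1) for each of them. From now on, arguments of profit curves range over $P_0$.

Put $X_i(r)=\min\{W_i(r),2\}$. For each type, fix a partition into at most $d$ pieces on which $W_i$, and hence $X_i$, is quasi-concave.

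For $R\subseteq P_0$, let $M_i^R(r)$ be the largest value of $X_i$ at a point of $R$ in the same piece as $r$, or 0 if there is no such point. The *residual* of agent $i$ is
$$D_i^R(r)=\big(X_i(r)-M_i^R(r)\big)^+.$$
Residuals are independent across agents and lie in $[0,2]$. They are at most $W_i(r)$, vanish for $r\in R$, and do not increase as $R$ grows.

The next lemma is the core of the proof. It says that if no ladder performs well, then a small set of prices leaves little residual anywhere.

**Lemma 5.** *For every integer $L\ge1$ there is a set $R\subseteq P_0$ with $|R|<16dL^4$ such that $\Pr[F(D^R(r))>19]\le1/L$ for all $r\in P_0$.*

*Proof.* Start from the empty set and repeatedly add a price that violates the inequality. Suppose that this continues for $T=16dL^4$ steps, producing distinct prices $r_1,\dots,r_T$. We will construct a ladder with $V>1$, contradicting $A=1$.

Set $\rho=3/\Lambda(L)\ge3/L$ and
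$$D_{i,t}=D_i^{\{r_1,\dots,r_{t-1}\}}(r_t),\qquad H_{i,t}=(D_{i,t}-\rho)^+.$$
Then $D_{i,t}\le\min\{W_i(r_t),\rho\}+H_{i,t}$. Lemma 2 with $\beta=3$ and $x=12$ gives
$$\Pr[F(\min\{W(r_t),\rho\})\ge17]\le2^{-4L}\le\frac1{2L}.$$
Since $\Pr[F(D_{\cdot,t})>19]>1/L$, subadditivity yields
$$\Pr[F(H_{\cdot,t})>2]\ge\frac1{2L}\qquad\text{for every }t.\tag{4}$$

Within each piece the $D_{i,t}$ telescope, so $\sum_tD_{i,t}\le2d$. Hence every type has $H_{i,t}>0$ for at most $2d/\rho\le dL$ indices $t$.

For $t\ne u$, let $C_{t,u}$ be the event that some agent has both $H_{i,t}>0$ and $W_i(r_u)>\rho$. By item 1 of Lemma 2,
$$\sum_{t\ne u}\Pr[C_{t,u}]\le dL\sum_u\sum_i\Pr[W_i(r_u)>\rho]\le dL^2T.$$
A uniformly random set of $4L$ indices contains a given pair with probability at most $(4L/T)^2$. So there is a set $S$ of $4L$ indices with
$$\sum_{t,u\in S,\ t\ne u}\Pr[C_{t,u}]\le\frac{16dL^4}{T}=1.\tag{5}$$

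Take the ladder $R'=\{r_t:t\in S\}$ with reserve $\rho$, and fix $t\in S$. If no event $C_{t,u}$ with $u\in S\setminus\{t\}$ occurs, then every agent with $H_{i,t}>0$ is local at $r_t$. In that case $Y_i(r_t)\ge H_{i,t}$ for all $i$. By (4) and (5),
$$\sum_{t\in S}\Pr[F(Y(r_t))>2]\ge\frac{4L}{2L}-1=1.$$
Lemma 4 now gives $V(R',\rho)\ge2(1-1/e)>1$. ∎

We combine these sets by chaining (Dudley 1967). Let
$$\Delta(R)=\mathbb E\Big[\max_{r\in P_0}F(D^R(r))\Big].$$

**Lemma 6.** *If $R\subseteq R'\subseteq P_0$, then*
$$\Delta(R)\le\Delta(R')+2\,\mathbb E\Big[\max_{s\in R'}F(D^R(s))\Big],$$
*where an empty maximum is zero.*

*Proof.* Fix $r$. Let $r^-\le r\le r^+$ be the nearest points of $R'$ on each side, and omit a term below if its point does not exist. We claim that
$$D_i^R(r)-D_i^{R'}(r)\le D_i^R(r^-)+D_i^R(r^+).$$
The left side equals $\big(\min\{X_i(r),M_i^{R'}(r)\}-M_i^R(r)\big)^+$. If it is positive, then $M_i^{R'}(r)=X_i(s)$ for some $s\in R'$ in the piece of $r$.

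Suppose $s\le r$; the other case is symmetric. Then $s\le r^-\le r$, so $r^-$ is in the same piece. Quasi-concavity gives $X_i(r^-)\ge\min\{X_i(r),X_i(s)\}$, and the claim follows.

The points $r^\pm$ do not depend on $i$. We can therefore apply $F$, maximize over $r$, and take expectations. ∎

**Lemma 7.** *There is a set $Q\subseteq P_0$ with $|Q|\le(nd)^2$ and $\Delta(Q)\le3$.*

*Proof.* In each piece of each type, designate a maximizer of $X_i$ as its *peak*. Give each price a weight $\omega$ equal to the expected number of peaks located there. The total weight is at most $nd$.

Scan $P_0$ in increasing order. Put the current price in $Q$ whenever the weight accumulated since the last selection, including that price, exceeds $1/(nd)$. Then $|Q|\le(nd)^2$. Every maximal run $G$ of unselected prices has $\omega(G)\le1/(nd)$.

Let $r\in G$. If the peak of agent $i$'s piece containing $r$ is outside $G$, then a point of $Q$ lies weakly between $r$ and that peak. Quasi-concavity then gives $D_i^Q(r)=0$. Hence $F(D^Q(r))\le2K_G$, where $K_G$ counts the agents with a peak in $G$. By independence,
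$$\mathbb E\big[\max_GK_G\big]\le1+\sum_G\mathbb E\binom{K_G}{2}\le1+\frac12\sum_G\omega(G)^2\le\frac32.\qquad∎$$

*Proof of Theorem 4.* We first bound the loss from truncating at 2. Since $\tau\le1$, we have $\Pr[\max_iW_i^*>2]\le1/2$. By independence,
$$1\ge\tau\ge\sum_i\mathbb E\big[W_i^*\mathbf 1[W_i^*>2]\big]\Pr\Big[\max_{h\ne i}W_h^*\le2\Big]\ge\frac12\sum_i\mathbb E\big[W_i^*\mathbf 1[W_i^*>2]\big].$$
Thus (1) gives $\mathrm{OPT}\le2+\Delta(\emptyset)$.

Let $L_j=(32d)^{2^j}$, and let $J$ be the least $j\ge0$ with $L_j\ge n$. Then $J=O(\log\log n)$. For $j\le J$, let $R_j$ be the union of the sets given by Lemma 5 for $L_0,\dots,L_j$, and let $R_{J+1}=R_J\cup Q$.

For $j\le J$, we have $|R_j|\le32dL_j^4\le L_j^5$. Also $|Q|\le L_J^4$. Hence $|R_{j+1}|\le L_j^{10}$ for all $0\le j\le J$.

By Lemmas 3 and 5, $\Pr[F(D^{R_j}(s))>21k]\le L_j^{-k}$ for every $s$. A union bound gives
$$\mathbb E\Big[\max_{s\in R_{j+1}}F(D^{R_j}(s))\Big]\le21\sum_{k\ge0}\min\{1,L_j^{10-k}\}\le252.$$

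For the first link of the chain, apply Lemma 2 with $\varepsilon=2$ and $L=1$. For $x\ge2$,
$$\Pr\Big[\max_{s\in R_0}F(X(s))\ge4+x\Big]\le(32d)^5(2e/x)^{x/2}.$$
The right side is at most $e^{-x}$ once $x$ exceeds a sufficiently large constant multiple of $\log d/\log\log d$. So this maximum has expectation $O(\log d/\log\log d)$.

Finally, apply Lemma 6 along $\emptyset\subseteq R_0\subseteq\dots\subseteq R_{J+1}$, and use $\Delta(R_{J+1})\le\Delta(Q)\le3$. We obtain
$$\mathrm{OPT}\le2+O\Big(\frac{\log d}{\log\log d}\Big)+504(J+1)+3.\qquad∎$$

### 4.3 Revenue with Public Costs

Suppose that only the $\alpha_i$ are private. Let $\mathrm{Rev}^*$ be the optimal expected revenue of a Bayesian incentive-compatible, interim individually rational mechanism that chooses both the allocation and the prices, and displays no ad below cost.

**Theorem 5.** *With public costs, independent finitely supported types, and at most $d$ peaks, there are prices fixed in advance and a truthful, individually rational auction at those prices with revenue $\Omega(\mathrm{Rev}^*/\Gamma)$. If $n\ge\min\{m,\log_2d\}^4$, there are such instances on which every indirect mechanism has revenue $O(\mathrm{Rev}^*/\Gamma)$ in every BNE with non-negative interim utilities.*

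## 5 Conclusions and Future Work

With independent types and single-peaked profits, committing to prices before seeing the competition costs a factor $\Theta(\min\{m,\log\log n\})$ in the worst case. Only the best equilibrium of VCG is guaranteed to achieve this factor, whereas a suitable price ladder achieves it in every equilibrium.

Our bounds are asymptotic, and we have not optimized the constants. Running a ladder mechanism only requires sorting scores at each rung, but we have not analyzed the time or the number of samples needed to choose the ladder. Two further questions are whether $O(\Gamma)$ is achievable in dominant strategies, and whether Theorem 5 extends to private costs.

## Appendix: Omitted Proofs

### Proof of Theorem 3

All slots have prominence 1. Each agent is either *inactive*, with $\alpha_i=0$, or *active*, with one fixed positive $\alpha_i$. Inactive agents contribute nothing, so a policy amounts to one price per agent. We pad the instances with agents who are always inactive.

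The qualities are *only-min* functions in the sense of Castiglioni et al.: they vanish when $p>r$.

**Item 1: Setting.** Build a tree with levels $0,\dots,k$. Level $j$ has $n_j$ nodes, with $n_0=1$, and every node of level $j-1$ has $k^4n_{j-1}$ children. Thus
$$n_j=k^4n_{j-1}^2=k^{2^{j+2}-4}.$$
The agents are the non-root nodes, and there are at most $2n_k\le k^{2^{k+2}}$ of them. An agent of level $j$ is active independently with probability $x_j=1/(k^2n_{j-1})$.

Let $P=[0,1]$ and give the root the interval $(0,1]$. Give the children of each node disjoint intervals of the form $(c_v,\bar p_v]$, all inside the top $1/k^2$ fraction of their parent's interval.

Agent $v$ has cost $c_v$ and the log-concave quality $q_v(p,r)=\mathbf 1[p=r\le\bar p_v]$. When she is active, $\alpha_v=\gamma/(\bar p_v-c_v)$, where $\gamma$ is the shortest interval length. Her value is at most $\gamma$, and it is positive only at prices in her interval.

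**Social welfare of the optimal allocation.** A given internal node has no active child with probability at most $e^{-k^2}$. Descending greedily from the root, we find a path of $k$ active agents with probability at least $1-ke^{-k^2}$. At the right endpoint of the leaf's interval, each of them has value at least $\gamma(1-1/k^2)$. Hence
$$\mathrm{OPT}\ge\gamma k\,(1-1/k^2)(1-ke^{-k^2}).$$

**Social welfare of a policy.** Call two agents *matched* if they use the same price and it lies in both their intervals. One of the two must then be an ancestor of the other. The welfare is at most $\gamma$ times one plus the number of active matched pairs.

An agent is matched with at most one descendant on each level. So the expected number of active matched pairs is at most
$$\sum_{j=1}^kx_j\sum_{1\le l<j}n_l\le\sum_{j=1}^k2n_{j-1}x_j=\frac2k.$$
Thus $\mathrm{DEC}\le\gamma(1+2/k)$, and
$$\mathrm{OPT}/\mathrm{DEC}\ge k-2-1/k-k^2e^{-k^2}\ge k-3.$$

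**Item 2: Setting.** There are $k^4$ agents with zero costs. Each is active, with $\alpha_i=1$, independently with probability $2/k^3$.

List the $k$-subsets of agents as $S_1,\dots,S_K$, so that $K\le k^{4k}$. Let $P=\{B,B^2,\dots,B^K\}$ with $B=k^6$. Set
$$q_i(B^t,B^t)=\begin{cases}B^{-t}&\text{if }i\in S_t,\\ B^{-t-1}&\text{otherwise.}\end{cases}$$
This demand is non-increasing in the price, and there are at most $K$ peaks. When all displayed prices equal $B^t$, an active agent has value 1 if she is in $S_t$, and value $1/B$ otherwise.

**Social welfare of the optimal allocation.** The number $Z$ of active agents has mean $2k$ and variance at most $2k$. Since $(k-Z)^+\le(2k-Z)^2/(4k)$,
$$\mathrm{OPT}\ge\mathbb E[\min\{k,Z\}]\ge k-\tfrac12.$$

**Social welfare of a policy.** Let group $t$ consist of the members of $S_t$ who use the price $B^t$. The groups are disjoint and have size at most $k$, so they contain at most $k^5/2$ pairs in total. The expected number of active pairs within groups is at most $(k^5/2)(2/k^3)^2=2/k$.

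The agents outside all groups contribute at most $k^4/B=1/k^2$. Thus $\mathrm{DEC}\le1+2/k+1/k^2$, and
$$\mathrm{OPT}/\mathrm{DEC}\ge k-\tfrac52-\tfrac1k\ge k-3.$$

**Item 3.** Use the intervals, qualities and conversion probabilities of item 1 on a tree of depth $k$ in which every internal node has $k^2$ children. There are at most $2k^{2k}$ agents. The active agents are those on a uniformly random root-to-leaf path, so $\mathrm{OPT}\ge\gamma k(1-1/k^2)$.

Fix a policy. Among the displayed agents with positive value, each one except the deepest has her price in the interval of the next node on the path. On each level this event has probability at most $1/k^2$. Hence $\mathrm{DEC}\le\gamma(1+1/k)$, and the ratio is at least $k-1$. ∎

### Proof of Lemma 2

We start with a standard correlation-gap estimate (Agrawal et al. 2010; Yan 2011). Let $Z$ be a sum of independent Bernoulli variables with mean $\mu$, and let $k\ge1$. If $\mu\le k$, then
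$$\mathbb E[\min\{Z,k\}]\ge\mathbb E\Big[Z-\frac{Z^2}{4k}\Big]\ge\mu-\frac{\mu+\mu^2}{4k}\ge\frac\mu2.$$
If $\mu>k$, independently discarding summands reduces the mean to $k$. So in all cases $\mathbb E[\min\{Z,k\}]\ge\frac12\min\{\mu,k\}$, and hence $\mathbb E[\Lambda(Z)]\ge\Lambda(\mu)/2$.

Let $\mu(y)=\sum_i\Pr[W_i(r)>y]$. The integral formula for $F$ and (3) give
$$\int_0^\infty\Lambda(\mu(y))\,dy\le2.\tag{6}$$
In particular, $\varepsilon\Lambda(\mu(\varepsilon))\le2$. If $\varepsilon\Lambda(L)>2$, this forces $\mu(\varepsilon)<L$, which proves item 1.

For item 2, put $\nu(y)=\max\{\mu(y),L\}$ and $\kappa(y)=\Lambda(\nu(y))/\nu(y)$. Since $\Lambda$ is non-decreasing and $\Lambda(t)/t$ is non-increasing, we have $\Lambda(t)\le\Lambda(\nu(y))+\kappa(y)t$ for all $t\ge0$. Therefore
$$F(\min\{W(r),\varepsilon\})\le\int_0^\varepsilon\Lambda(\nu(y))\,dy+\sum_i\xi_i,\qquad \xi_i=\int_0^\varepsilon\kappa(y)\,\mathbf 1[W_i(r)>y]\,dy.$$
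By (6), the first term is at most $2+\beta$. The $\xi_i$ are independent and lie in $[0,\beta/L]$. Their total mean is at most 2, by (6) and $\kappa(y)\mu(y)\le\Lambda(\mu(y))$. The Chernoff bound gives $\Pr[\sum_i\xi_i\ge x]\le(2e/x)^{xL/\beta}$ for $x\ge2$. ∎

### Proof of Lemma 3

This is the stopping argument of Hoffmann-Jørgensen (1974). Let $\iota$ be the first index, if there is one, such that $F(U_1,\dots,U_\iota,0,\dots,0)>19$. This value is at most 21.

Let $x\ge0$. If $F(U)>21+x$, then $\iota$ exists and $F(0,\dots,0,U_{\iota+1},\dots,U_n)>x$. Given $\iota$, these last coordinates have their original distribution. By monotonicity of $F$,
$$\Pr[F(U)>21+x]\le\Pr[F(U)>19]\,\Pr[F(U)>x].$$
Induction on $k$ completes the proof. ∎

### Proof of Lemma 4

This is a form of the zero-one principle for negative dependence (Dubhashi and Ranjan 1998). The vectors $(Y_i(r))_{r\in R}$ are independent across agents, and each has at most one nonzero coordinate.

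Replace them, one agent at a time, by vectors with the same marginals and independent coordinates. After all replacements, the probability of the event $\{\max_rF(Y(r))\le2\}$ is the claimed product. It remains to check that no replacement decreases this probability.

Condition on all agents other than $i$. The indicator of the event is $\prod_r\chi_r(Y_i(r))$, where each $\chi_r$ is non-increasing with values in $\{0,1\}$.

If some $\chi_r(0)=0$, the conditional probability is zero both before and after the replacement. Otherwise, the events $\{\chi_r(Y_i(r))=0\}$ are disjoint before the replacement. Writing $\delta_r$ for their probabilities, the conditional probability changes from $1-\sum_r\delta_r$ to $\prod_r(1-\delta_r)$, which is no smaller. ∎

### Proof of Theorem 5

We use the theorem of Myerson (1981) in its finite-support form (Elkind 2007; Cai, Devanur, and Weinberg 2016). Suppose that the $\alpha_i$ are independent and that agent $i$ values a feasible outcome $x\in\mathbb R^n_{\ge0}$ at $\alpha_ix_i$. There are ironed virtual values $\varphi_i(\alpha_i)\le\alpha_i$, depending only on the prior of agent $i$, such that the optimal revenue is
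$$\mathbb E\Big[\max_x\sum_i\varphi_i(\alpha_i)\,x_i\Big]$$
whenever the maxima exist. This revenue is attained by a truthful, individually rational auction.

Here $x_i=\lambda_{f(i)}q_i(p_i,p_{\min})(p_i-c_i)$. Removing an ad never lowers another ad's $x_i$, so we may replace $\varphi_i$ by $\varphi_i^+$. Consider the *virtual instance* with conversion probabilities $\varphi_i(\alpha_i)^+$. Its $\mathrm{OPT}$ equals $\mathrm{Rev}^*$. Likewise, the optimal revenue at fixed prices equals the optimal expected virtual welfare at those prices.

The profit curves of the virtual instance have the form $\varphi_i(\alpha_i)^+w_i(r)$, where $w_i$ does not depend on the type. They have at most $d$ peaks. The proof of Theorem 4 therefore gives $\mathrm{Rev}^*=O(\Gamma)A$, with $A$ computed in the virtual instance.

It remains to see that fixed prices achieve each term in the definition of $A$.

- To achieve $\tau$, give each agent a price that maximizes $q_i(p,p)(p-c_i)^+$, and display one ad.
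- To achieve $V(R,\rho)$, choose a rung $r_i$ that maximizes $w_i$ over $R$, and give agent $i$ the price that attains $w_i(r_i)$. Any local type of agent $i$ is local at $r_i$. So for each rung $r$, displaying the best agents local at $r$ gives virtual welfare at least $F(Y(r))$.

This proves the first claim.

For the second claim, use the instances in items 1 and 2 of Theorem 3. A direct mechanism can choose an optimal outcome for the agents who report being active and charge each of them her full value. This is truthful and individually rational, so $\mathrm{Rev}^*=\mathrm{OPT}$. In an indirect mechanism with non-negative interim utilities, expected revenue is at most expected welfare, which is at most $\mathrm{DEC}$ by Theorem 2. ∎
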